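# When is the optimal policy unique? Normality and action gaps for nondegenerate diffusions with temporal logic specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the policy that maximizes the probability of a metric interval temporal logic specification is unique. We consider smooth control-affine diffusions with nondegenerate noise, a polytope of inputs, a finite horizon, and labels that are locally constant outside a closed null set. We call a system *normal* if the generators of neighboring extreme inputs satisfy a Bézout identity, a condition that does not involve the specification. First, we show that in a normal system the optimal control for every specification is almost everywhere unique and bang-bang, except when the value is constant over the whole region currently occupied. For analytic systems with a scalar input, and with real-valued rewards allowed, normality is also necessary. Second, outside the same exception, we prove a local polynomial bound on the measure of the set where two inputs are nearly tied. For constant diagonal noise and a mild restriction on the time step, this turns convergence of the values of a Markov chain approximation into convergence of its policies. Finally, we show that the stochastic Dubins car is normal. In a timed reach-avoid task it steers at full rate at almost every time until the outcome is decided.

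## I. Introduction

Controllers for stochastic systems with real-time requirements are commonly computed by discretizing the dynamics and solving a Markov decision process (MDP). Fu and Topcu [1] proposed such a method for metric interval temporal logic (MITL) [2], combining the Markov chain approximation of [3] with a timed automaton. They describe their result as convergence to the optimal policy, but their theorem concerns optimal values. To pass from values to policies, one must know that there is only one optimal policy.

This is not evident. If the drift is affine in the input, some optimal control uses only extreme inputs. But wherever two extreme inputs are tied, all their mixtures are optimal too. For the Dubins car of [1], a tie occurs whenever the derivative of the value in the heading angle vanishes. The value is built from an arbitrary formula and has no convexity or symmetry that would keep this set small. In this paper we give a condition on the dynamics alone that controls ties for all specifications at once.

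For deterministic linear systems, the general position condition makes time-optimal controls unique and bang-bang [4]. Nonlinear systems can have singular arcs, such as the straight segments of Dubins paths [5]. For diffusions, the structure of optimal feedback has been studied in symmetric linear problems [6] and in scalar problems [7]. Reference [8] shows that the deterministic bang-bang principle does not carry over to Brownian noise in general. Reference [9] stresses that maximizing feedbacks can be nonunique and unstable, and obtains stability by regularizing the problem. Polynomial bounds on near ties, called action-gap or margin conditions, are hypotheses in the analysis of learning algorithms [10], [11]. For temporal logic, [12] proves that satisfaction is measurable and shows that sampled probabilities of nested formulas can have the wrong limit. Our results hold in any dimension and for discontinuous, path-dependent rewards. They use no regularization, and they prove the margin condition.

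Our approach has three steps. A backward stochastic differential equation (BSDE) [13] shows that, while the label does not change, the value of any specification solves the same Bellman equation. The Bézout identity then expresses the gradient of the value through the losses of two inputs, so these losses cannot both be very small on a box. Finally, polynomial approximation at every small scale turns this lower bound into a measure estimate. The analytic tools are pointwise Schauder expansions in the manner of [14], the Remez inequality [15], parabolic unique continuation [16], and a reflection argument from [17].

## II. Preliminaries and problem formulation

### A. The system model and timed behaviors

We consider, for $0\le t\le T$, the system
$$dx=f(x,u)\,dt+g(x)\,dw,\qquad f(x,u)=f_0(x)+G(x)u,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
The coefficients are smooth, $w$ is an $n$-dimensional Wiener process, and the input set $U$ is a compact convex polytope with at least two vertices. The input is *scalar* if $U$ is a segment. An *admissible control* is a weak solution of (1) with a progressively measurable $U$-valued input.

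Let $\Omega$ be the space of continuous paths starting at $x_0$, and let $X$ be the coordinate process. A *labeling* is a map $L$ from $\mathbb R^n$ to an arbitrary set. The *timed behavior* of a path is $t\mapsto L(X_t)$.

### B. Specifications

**Definition 1.** A *task* consists of $x_0$, $T$, a labeling $L$, and a universally measurable reward $\xi:\Omega\to[0,1]$ that depends only on the timed behavior and on $X_T$.

Let $\varphi$ be an MITL formula with bounded intervals whose atomic propositions are Borel sets. For $T$ large enough, the indicator that a path satisfies $\varphi$ in the dense-time semantics is such a reward; measurability is proved in [12]. Arbitrary nesting and singular intervals are allowed, and no automaton for $\varphi$ is needed.

### C. Normal systems

For a vertex $a$ of $U$, put
$$\mathcal P_a=\partial_t+\tfrac12\operatorname{tr}(gg^{\mathsf T}\nabla^2)+f(x,a)\cdot\nabla .$$
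In the *parabolic order* of an operator, $\partial_t$ counts twice. In the *parabolic degree* of a polynomial, $t$ counts twice.

**Definition 2.** A point $x$ is *normal of order* $m\ge1$ if, for every edge $\{a,a'\}$ of $U$ and every $i\le n$, an identity
$$\partial_{x_i}=A\,\mathcal P_a+A'\,\mathcal P_{a'} \tag{2}$$
holds near $x$. Here $A,A'$ are linear differential operators in $(t,x)$ of parabolic order at most $m$, with smooth time-independent coefficients. These points form an open set $\mathcal N_m$. The system is *normal* if $\mathcal N=\bigcup_m\mathcal N_m$ has full Lebesgue measure.

The operators $A\mathcal P_a+A'\mathcal P_{a'}$ form a left ideal. It contains the vector field $\mathcal P_{a'}-\mathcal P_a$ and is closed under commutators, which often makes (2) easy to verify.

**Example 1.** Let $f=Fx+Gu$, with $F,G,g$ constant, and put $b=G(a'-a)$. Then $[(F^jb)\cdot\nabla,\mathcal P_a]=(F^{j+1}b)\cdot\nabla$. Hence the general position condition, that $b,Fb,\dots,F^{n-1}b$ span $\mathbb R^n$ for every edge, implies normality.

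**Example 2.** Let $n=2$, $g=I$, $U=[-1,1]$, $f_0=(0,\frac12\sin x_1)$ and $G=(1,-\cos x_1)$. The fields $G$, $[G,f_0]$ and $[G,[G,f_0]]$ span the plane everywhere. However, both operators $\mathcal P_{\pm1}$ annihilate $x_2+\sin x_1$, so no point is normal. The deterministic bracket condition therefore does not imply normality.

### D. Problem formulation

Let $J(u)$ be the expected reward of an admissible control, and let $V=\sup_uJ(u)$. Once the outcome of a task is decided, all inputs are equally good, so some exception to uniqueness is unavoidable.

**Problem 1.** For which systems (1) is the optimal control of every task unique wherever the value depends on the state? Must nearly optimal controls, and optimal policies of a Markov chain approximation, be close to it?

## III. Main result

We first reduce an arbitrary task to a Bellman equation and estimate the near ties of its solutions. We then deduce uniqueness, show that normality is the right condition, and treat the discrete policies. Two assumptions are in force throughout.

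**Assumption 1.** The coefficients $f_0,G,g$ are globally Lipschitz, and $G,g,g^{-1}$ are bounded.

**Assumption 2.** The labeling is locally constant outside a closed Lebesgue-null set $\Gamma$. The components of $\mathbb R^n\setminus\Gamma$ are called *cells*.

Define the Hamiltonian and the *loss* of an input by
$$H(x,\zeta)=\max_{u\in U}\zeta\cdot G(x)u,\qquad \ell(x,\zeta,u)=H(x,\zeta)-\zeta\cdot G(x)u .$$
The *action gap* $\gamma(x,\zeta)$ is the second smallest loss of a vertex, counted with multiplicity. If $\gamma>0$, the maximizer $u^*$ is a unique vertex. Writing $u$ as a convex combination of vertices gives
$$\ell(x,\zeta,u)\ge\gamma(x,\zeta)\,|u-u^*|/\operatorname{diam}U. \tag{3}$$

A *Bellman function* is a classical solution of $\max_a\mathcal P_av=0$, with values in $[0,1]$, on an open subset of $\mathbb R\times\mathbb R^n$. We write $z=(t,x)$. The box $Q_r(z)$ is the open ball of radius $r$ for the parabolic distance $\max(|t-t'|^{1/2},|x-x'|_\infty)$. Positive constants $c,C$ may change from line to line.

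We use interior estimates for linear parabolic equations and two standard facts [18], [19].

* **(F1)** On compact subsets of their domain, Bellman functions are bounded in $C^{1+\beta/2,\,2+\beta}$ for each $\beta<1$, by a constant independent of the function. In particular, their gradients are uniformly Lipschitz there for the parabolic distance.
* **(F2)** On a bounded smooth cylinder, smooth lateral and terminal data with values in $[0,1]$ are attained continuously by a Bellman function.

### A. Characterizing the optimal controls

Let $P$ be the law of $dX=f_0\,dt+g\,dW$. By Girsanov's theorem, the law of the state under any admissible control is equivalent to $P$. Its density is bounded in every $L^q(P)$, $q<\infty$, uniformly in the control.

The BSDE
$$Y_t=\xi+\int_t^TH(X_s,Z_s)\,ds-\int_t^TZ_s\cdot g(X_s)\,dW_s \tag{4}$$
has a Lipschitz driver. It therefore has a unique square-integrable solution, which depends continuously in $L^2$ on the terminal value and satisfies $0\le Y\le1$ [13]. The next lemma is the usual verification argument.

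**Lemma 1.** An optimal control exists, $V=Y_0$, and every admissible control satisfies
$$V-J(u)=\mathbb E\int_0^T\ell(x_t,Z_t,u_t)\,dt. \tag{5}$$

*Proof.* Evaluate $(Y,Z)$ on the controlled path. Since $dW=dw+g^{-1}Gu\,dt$, we have $dY=-\ell\,dt+Z\cdot g\,dw$. As $Y$ is bounded and $\ell\ge0$, localization gives (5) with $Y_0$ in place of $V$. A measurable maximizer of $Z_t\cdot G(X_t)u$ has zero loss, and is admissible by Girsanov's theorem. ∎

Thus $Y_t$ is the optimal conditional expected reward. We now show that it is locally a function of the state.

**Definition 3.** A *window* $(\Omega',s,s',D)$ consists of times $s<s'\le T$, a connected open set $D$, and a Borel set $\Omega'\subseteq\{X_s\in D\}$ determined by the history up to $s$. It is *blind* if two paths in $\Omega'$ have the same reward whenever, for some $t\le s'$, they agree outside $(s,t)$ and both stay in $D$ during $[s,t]$.

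For every cell $D$, the window $(\{X_s\in D\},s,T,D)$ is blind.

**Lemma 2.** Let $(\Omega',s,s',D)$ be blind. For almost every history in $\Omega'$ there is a Bellman function $v$ on $(-1,s')\times D$ with the following property. Conditionally on that history, from time $s$ until time $s'$ or the exit from $D$,
$$Y_t=v(t,X_t)\ \text{ for all }t,\qquad Z_t=\nabla v(t,X_t)\ \text{ for almost all }t .$$

We call $v$ the *local value function*.

*Proof.* Fix a smooth open set $B$ with compact closure in $D$, and work on $\Omega'\cap\{X_s\in B\}$. Let $\tau$ be the first exit from $B$ after $s$, capped at $s'$.

By blindness, $\xi$ is constant on the fibers of the Borel map $\pi=(X_{\cdot\wedge s},\tau,X_{\cdot\vee\tau})$. It is then almost surely a Borel function of $\pi$. Indeed, by Lusin's theorem each set $\{\xi>c\}$ is exhausted, up to a null set, by compact subsets $K_j$ on which $\pi$ is continuous, and it contains $\pi^{-1}(\bigcup_j\pi(K_j))$.

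Let $\mathcal G=\sigma(X_{\cdot\wedge s},\tau,X_\tau)$ and $W'=W_{\tau+\cdot}-W_\tau$, continuing $W$ beyond $T$. The path after $\tau$ is a strong solution driven by $W'$. So the data of (4) on $[\tau,T]$ are adapted to the filtration generated by $\mathcal G$ and the independent Wiener process $W'$. The equation has a solution in that filtration, which by uniqueness is $(Y,Z)$. Hence $Y_\tau$ is $\mathcal G$-measurable.

Now condition on the history. Then $Y_\tau=\psi(\tau,X_\tau)$ for a Borel function $\psi$ with values in $[0,1]$. Approximate $\psi$, in $L^2$ of the law of $(\tau,X_\tau)$, by smooth functions $\psi_j$ with values in $[0,1]$. Let $v_j$ be the Bellman function on $(-1,s')\times B$ with data $\psi_j$.

By Itô's formula, $(v_j,\nabla v_j)(t,X_t)$ solves (4) on $[s,\tau]$ with terminal value $\psi_j(\tau,X_\tau)$. Square integrability follows from Itô's formula for the bounded function $v_j^2$. These solutions converge in $L^2$ to $(Y,Z)$. By (F1), a subsequence of $v_j$ converges locally in $C^{1,2}$ to a Bellman function, which has the required property up to $\tau$.

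Finally, exhaust $D$ by such sets $B$ and extract a limit by (F1) once more. ∎

### B. Estimating the action gap

In this subsection $v$ is a Bellman function on $I\times D$, where $I$ is an open interval and $D$ is connected and open. We write $\gamma(z)=\gamma(x,\nabla v(z))$ and
$$\ell_a(z)=\ell(x,\nabla v(z),a)=-\mathcal P_av(z).$$
Fix a compact set $K\subset I\times(D\cap\mathcal N_m)$. We treat two cases together.

* **Case (a).** A number $\kappa>0$ is given, and $K'=\{z\in K:|\nabla v(z)|\ge\kappa\}$. All constants will be independent of $v$.
* **Case (b).** The function $v(t,\cdot)$ is nonconstant on $D$ for every $(t,x)\in K$, and $K'=K$. Constants may depend on $v$.

Below, $R_0\le1$ is small enough that the closed $2R_0$-neighborhood of $K$ lies in $I\times(D\cap\mathcal N_m)$.

**Lemma 3.** There are $c_1,R_0>0$ and an integer $\mu\ge1$ such that
$$\sup_{Q_r(z)}\max(\ell_a,\ell_{a'})\ge c_1r^\mu \tag{6}$$
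for every edge $\{a,a'\}$, every $r\le R_0$, and every $z$ within distance $R_0$ of $K'$. In case (a), $\mu=m$.

*Proof.* Let $z'$ be near $K$, and let $0<\rho\le c|\nabla v(z')|$. By (F1), some $\partial_{x_i}v$ has constant sign and modulus at least $|\nabla v(z')|/(2\sqrt n)$ on $Q_\rho(z')$. By (2),
$$\partial_{x_i}v=-A\ell_a-A'\ell_{a'}$$
as distributions. Test this against a nonnegative bump function of integral one, scaled to $Q_\rho(z')$. Moving the derivatives onto the bump gives
$$|\nabla v(z')|\le C\rho^{-m}\sup_{Q_\rho(z')}\max(\ell_a,\ell_{a'}). \tag{7}$$
This proves case (a), since $|\nabla v|\ge\kappa/2$ near $K'$.

For case (b) we use the doubling theorem of Escauriaza, Fernández and Vessella [16, Theorem 2]. Suppose that $|\partial_t\phi+\operatorname{div}(\Sigma\nabla\phi)|\le C(|\phi|+|\nabla\phi|)$ on $[0,16]\times B_4$, with $\Sigma$ symmetric, uniformly elliptic and Lipschitz. Suppose also that $\phi(0,\cdot)\not\equiv0$ on $B_1$. Then, for $r\le1/2$,
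$$\int_{B_{2r}}\phi(0,\cdot)^2\le(C_0\Theta)^{C_0}\int_{B_r}\phi(0,\cdot)^2,\qquad \Theta=\frac{\int_{[0,16]\times B_4}\phi^2}{\int_{B_1}\phi(0,\cdot)^2},$$
where $C_0$ depends only on the structural constants.

After translation and a fixed rescaling, this applies to $\phi=v-v(z)$. It shows that if $v(t,\cdot)$ is constant near a point, then it is constant on a ball of locally uniform radius, and hence on all of $D$.

Nonconstancy is an open condition in $t$. So in case (b) the denominator of $\Theta$ is positive and continuous in $z$ on a compact neighborhood of $K$, and $\Theta$ is bounded there. Iterating the doubling inequality bounds $\int_{B_{r/2}(x)}(v(t,\cdot)-v(z))^2$ below by a constant times a fixed power of $r$. Thus, for some integer $k\ge1$, the set $\{t\}\times B_{r/2}(x)$ contains a point $z'$ with $|\nabla v(z')|\ge cr^k$. Applying (7) there with $\rho=c'r^k$ gives (6) with $\mu=k(m+1)$. ∎

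A lower bound on a supremum does not by itself bound a sublevel set. Nor can we differentiate $v$ repeatedly, because the Hamiltonian has corners exactly at the ties. The next lemma replaces smoothness: the smaller a loss is near a point, the better $\nabla v$ is approximated by polynomials.

**Lemma 4.** Let $b$ be a smooth vector field, let $z$ be within distance $R_0$ of $K$, and let $8r\le R\le R_0$. Suppose that, for some vertex $a$,
$$|\mathcal P_av|\le\Lambda\rho^{\mu-1/2}\quad\text{on }Q_\rho(z),\text{ for all }\rho\in[r,R].$$
Then a polynomial $q$ of parabolic degree at most $\mu$ satisfies
$$\sup_{Q_r(z)}|b\cdot\nabla v-q|\le C(\Lambda+R^{-\mu-2})\,r^{\mu+1/2}.$$

*Proof.* Put $\rho_j=2^jr$, and let $k$ be the largest index with $\rho_k\le R$. All boxes are centered at $z$. Let $F_1$ be the restriction of $\mathcal P_av$ to $Q_{\rho_1}$, and let $F_j$ be its restriction to $Q_{\rho_j}\setminus Q_{\rho_{j-1}}$ for $2\le j\le k$. Extend these functions by zero.

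Let $v_j$ be the strong solution of $\mathcal P_av_j=F_j$ in a smooth cylinder of fixed size containing $Q_2$, with zero lateral and terminal data. The source lives on a time interval of length $2\rho_j^2$, so the maximum principle gives $|v_j|\le2\Lambda\rho_j^{\mu+3/2}$.

The interior gradient estimate gives $|\nabla v_1|\le C\Lambda r^{\mu+1/2}$ on $Q_r$.

For $j\ge2$, we have $\mathcal P_av_j=0$ on $Q_{\rho_{j-1}}$. The derivatives of $b\cdot\nabla v_j$ of parabolic order $l$ are therefore at most $C_l\Lambda\rho_j^{\mu+1/2-l}$ on $Q_{\rho_{j-2}}$. Its Taylor polynomial of parabolic degree $\mu$ has error at most
$$C\Lambda\rho_j^{\mu+1/2}(r/\rho_j)^{\mu+1}=C\Lambda r^{\mu+1/2}2^{-j/2}$$
on $Q_r$.

Finally, $v-\sum_jv_j$ is bounded by $1+C\Lambda R^{\mu+3/2}$ and is annihilated by $\mathcal P_a$ on $Q_{R/2}$. The corresponding Taylor error is at most $C(R^{-1}+\Lambda R^{\mu+1/2})(r/R)^{\mu+1}$. Adding the errors proves the lemma. ∎

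**Lemma 5.** Let $z_0\in K'$ and $R\le R_0$. Let $S$ be a set of vertices that contains both ends of an edge, and suppose that $\ell_a>0$ on $Q_{2R}(z_0)$ for all $a\notin S$. Put $\nu=(2\mu+4)(4\mu+1)$. Then, for $0<\alpha<1/\mu$ and all $\eta>0$,
$$\bigl|\{z\in Q_R(z_0):\max_{a\in S}\ell_a(z)\le\eta\}\bigr|\le C_\alpha R^{-\nu}\eta^\alpha .$$

*Proof.* Let $p=(\ell_a-\ell_{a'})_{a,a'\in S}$, with the maximum norm. Each component has the form $b\cdot\nabla v$ with $b$ smooth. At each point of $Q_{2R}(z_0)$ some vertex of $S$ has zero loss, so $|p|=\max_{a\in S}\ell_a$ there. Write $M(Q)=\sup_Q|p|$.

Let $\varepsilon$ be the reciprocal of a large integer, to be fixed below, and put $r_k=\varepsilon^kR$. Call a box $Q$ *good* if some vector polynomial $q$ of parabolic degree at most $\mu$ satisfies
$$\sup_Q|p-q|\le\varepsilon^{\mu+1}M(Q).$$
Let $Q'\subset Q$ be a box of $\varepsilon$ times the radius. Expanding $q$ about the center of $Q'$ shows that $\sup_{Q'}|q|\ge c\,\varepsilon^\mu\sup_Q|q|$, with $c$ depending only on $n$ and $\mu$. For small $\varepsilon$, every good box thus satisfies
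$$M(Q')\ge\tfrac12\sup_{Q'}|q|\ge\varepsilon^{\mu+1/4}M(Q). \tag{8}$$

*Step 1: all small boxes are good.* Fix $z\in Q_R(z_0)$ and put
$$N_k=M(Q_{r_k}(z))\,r_k^{-\mu-1/4}.$$
Call $k$ a *record* if $N_k\ge N_j$ for all $j\le k$. For $a\in S$ we have $|\mathcal P_av|\le|p|$. At a record with $8r_k\le R$, Lemma 4 therefore applies with $r=r_k$ and $\Lambda=\varepsilon^{-\mu-1}N_k$. Using (6), the resulting error is at most
$$C_\varepsilon\bigl(r_k^{1/4}+R^{-\mu-2}r_k^{1/2}\bigr)M(Q_{r_k}(z)).$$
So $Q_{r_k}(z)$ is good at every record with $r_k\le r_*:=c_\varepsilon R^{2\mu+4}$. By (8), $k+1$ is then a record as well, and so are all later indices.

It remains to find one such record. If $r_j>r_*$, then $N_j\le Cr_*^{-\mu-1/4}$. By (6), $N_k\ge c_1r_k^{-1/4}$, which is larger once
$$r_k\le\bar r:=c\,r_*^{4\mu+1}=c'_\varepsilon R^\nu .$$
For such $k$, an index $j\le k$ maximizing $N_j$ is a record with $r_j\le r_*$. Hence $Q_{r_k}(z)$ is good whenever $r_k\le\bar r$.

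*Step 2: negative moments.* Fix $\alpha'\in(\alpha,1/\mu)$. The Remez inequality [15] states that a nonzero real polynomial of degree at most $\mu$ on a box satisfies
$$\bigl|\{z\in Q:|q(z)|\le\lambda\sup\nolimits_Q|q|\}\bigr|\le C_n\lambda^{1/\mu}|Q|.$$
Applied to the largest component of a vector polynomial, it bounds the mean of $|q|^{-\alpha'}$ over $Q$ by $C(\sup_Q|q|)^{-\alpha'}$.

Tile $Q_R(z_0)$, up to null sets, by nested generations of boxes of radii $r_k$. If $Q$ is good, (8) and the last bound show that the mean of $M(Q')^{-\alpha'}$ over its children is at most $C_1M(Q)^{-\alpha'}$. The constant $C_1$ does not depend on $\varepsilon$. We now fix $\varepsilon$ so small that also $C_1\le\varepsilon^{-(\alpha'-\alpha)}$.

Start at the first generation of radius at most $\bar r$, and use (6) there. Since $\mu\alpha'<1$, induction gives
$$\sum_{Q\text{ of radius }r_k}|Q|\,M(Q)^{-\alpha'}\le C\,\bar r^{-1}r_k^{-(\alpha'-\alpha)}\qquad(r_k\le\bar r).$$
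For $\eta\le\bar r$, choose $k$ with $\varepsilon\eta<r_k\le\eta$. By (F1), a box of this generation that meets $\{|p|\le\eta\}$ has $M(Q)\le C\eta$. The total volume of these boxes is therefore at most $C\bar r^{-1}\eta^\alpha$. For $\eta>\bar r$ the same bound is trivial. ∎

**Theorem 1 (margin estimate).** In both cases (a) and (b), there are $C,\alpha>0$ such that
$$|\{z\in K':\gamma(z)\le\eta\}|\le C\eta^\alpha\qquad\text{for all }\eta>0 .$$
In case (a) the constants do not depend on $v$. If in addition the input is scalar, every $\alpha\in(0,1/m)$ is allowed.

*Proof.* For a scalar input, apply Lemma 5 with $S$ the set of both vertices and $R=R_0$. A bounded number of such boxes covers $K'$.

In general, let $U$ have $k$ vertices, and assume $\eta<1$. Put
$$\alpha_0=\frac1{2\mu},\qquad \lambda=\frac{\alpha_0}{2(\nu+n+2)},\qquad \eta_j=\eta^{\lambda^j}\quad(0\le j\le k).$$
Suppose $z\in K'$ and $\gamma(z)\le\eta$. One of the $k$ intervals $(\eta_j,\eta_{j+1}]$ contains none of the losses $\ell_a(z)$. For this $j$, let $S=\{a:\ell_a(z)\le\eta_j\}$.

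The set $S$ has at least two elements, and it contains both ends of an edge. Indeed, a nonoptimal vertex has a neighbor of smaller loss, and the optimal vertices are the vertices of a face. By (F1), the losses outside $S$ stay positive on $Q_{2R}(z)$ for $R=c\eta_{j+1}$.

The points with a given pair $(j,S)$ are covered by $CR^{-n-2}$ boxes of radius $R$ centered at such points. By Lemma 5, their measure is at most
$$C\eta_{j+1}^{-\nu-n-2}\eta_j^{\alpha_0}=C\eta_j^{\alpha_0/2}.$$
Summing over $(j,S)$ proves the claim with $\alpha=\lambda^k\alpha_0/2$. ∎

### C. Uniqueness of the optimal policy

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that the system is normal. Then every task has the following properties.

1. Almost everywhere on $\{Z_t\ne0\}$, with respect to $dt\otimes P$, the maximizer of $Z_t\cdot G(X_t)u$ over $U$ is a unique vertex $u_t^*$. An admissible control is optimal if and only if it equals $u^*$ almost everywhere on this set.
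2. In any blind window, almost everywhere on $\{Z_t=0\}$, the local value function $v(t,\cdot)$ is constant on all of $D$.
3. Let $K\subset(0,T)\times(\mathcal N_m\setminus\Gamma)$ be compact, and let $\kappa>0$. There are $C,\alpha>0$, independent of the reward and of the control, such that
$$\mathbb E\int_0^T\mathbf 1\{(t,x_t)\in K,\ |Z_t|\ge\kappa\}\,|u_t-u_t^*|\,dt\le C\,(V-J(u))^\alpha .$$
For a scalar input, every $\alpha\in(0,1/(m+1))$ is allowed.

*Proof.* Let $v$ be a local value function. The times at which $v(t,\cdot)$ is nonconstant form an open set $I'$. Exhaust $I'\times(D\cap\mathcal N)$ by compact sets. Case (b) of Theorem 1 and normality show that $\gamma>0$ almost everywhere on $I'\times D$.

For $t>s$, the conditional law of $X_t$ has a density. So almost everywhere in the window, either $\gamma(X_t,Z_t)>0$, or $v(t,\cdot)$ is constant and $Z_t=0$. This proves statement 2.

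For almost every $(t,\omega)$, the point $X_t$ lies in a cell, and the path has stayed in that cell since some rational time $s<t$. Countably many blind windows therefore cover almost all pairs $(t,\omega)$. Together with (5), this proves statement 1.

For statement 3, we may assume that $K$ lies over one cell $D$. Let $\alpha_1$ be an exponent from case (a) of Theorem 1, and put
$$\mathcal B_\eta=\{(t,X_t)\in K,\ |Z_t|\ge\kappa,\ \gamma(X_t,Z_t)\le\eta\}.$$
For small $\Delta$, the intervals $[s+\Delta,s+2\Delta]$ with $s\in\{0,\Delta,2\Delta,\dots\}$ cover the times occurring in $K$. Let $t$ lie in such an interval.

By moment bounds on increments, the probability that $(t,X_t)\in K$ but the path was outside $D$ at some time in $[s,t]$ is $O(\Delta^j)$ for every $j$. Given the history up to $s$, the density of $X_t$ on a fixed compact set is at most $C\Delta^{-n/2}$. Lemma 2 and Theorem 1 now give
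$$(dt\otimes P)(\mathcal B_\eta)\le C\Delta^{-1-n/2}\eta^{\alpha_1}+C_j\Delta^j .$$
Take $\Delta$ to be a small power of $\eta$, and pass to the controlled law by Hölder's inequality. The measure of $\mathcal B_\eta$ is then at most $C\eta^{\alpha_2}$, for any given $\alpha_2<\alpha_1$, uniformly in the control.

By (3) and (5), the expectation in statement 3 is at most
$$C\eta^{\alpha_2}+C(V-J(u))/\eta .$$
Optimizing over $\eta$ gives the exponent $\alpha_2/(1+\alpha_2)$. ∎

For analytic systems with a scalar input, normality is exactly what statement 1 requires.

**Theorem 3.** Suppose that Assumption 1 holds, the coefficients are real analytic, the input is scalar, and the system is not normal. Then there is a task satisfying Assumption 2 for which every admissible control is optimal, although $Z\ne0$ on a set of positive measure.

*Proof.* Let $\mathbb K$ be the field of fractions of the real analytic functions on $\mathbb R^n$. Let $\mathcal J$ be the left ideal of $\mathbb K[\partial_t,\partial_x]$ generated by $\mathcal P_a$ and $\mathcal P_{a'}$, where $a,a'$ are the two vertices. If $\mathcal J$ contained every $\partial_{x_i}$, then (2) would hold outside the zero set of a common denominator, which is null. So some $\partial_{x_i}$ is not in $\mathcal J$.

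We use the Riquier–Janet existence theorem [20], [21] in its linear form. Order the derivatives by total order and then lexicographically. Call a derivative *parametric* if it is not the leading term of an element of $\mathcal J$. The parametric derivatives form a $\mathbb K$-basis of the quotient by $\mathcal J$. Near any point outside the zero set of some nonzero analytic function, the system has an analytic solution whose parametric derivatives take any prescribed values at that point, provided finitely many of these values are nonzero.

Modulo $\mathcal J$, the operator $\partial_{x_i}$ is a nonzero combination of parametric derivatives. We thus obtain a point $x_0$ and an analytic function $\phi$ near $(0,x_0)$ with
$$\mathcal P_a\phi=\mathcal P_{a'}\phi=0,\qquad\nabla\phi(0,x_0)\ne0 .$$
Choose a small ball $B$ around $x_0$ and a small $T$. After an affine change, $0\le\phi\le1$ on $[0,T]\times\bar B$.

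Let $L(x)=x$ on $\partial B$, and let $L$ take one further value everywhere else. Let $\tau$ be the exit time from $B$, capped at $T$, and put $\xi=\phi(\tau,X_\tau)$. This defines a task. The process $\phi(t,X_t)$ stopped at $\tau$ is a martingale under every control, so all controls are optimal. It also solves (4), with $Z_t=\nabla\phi(t,X_t)$ before $\tau$. This is nonzero for small $t$. ∎

The reward in this proof is real-valued. We do not claim that it can always be replaced by an MITL formula.

### D. Convergence of the discrete policies

**Assumption 3.** The matrix $gg^{\mathsf T}=\operatorname{diag}(\sigma_i^2)$ is constant. The spatial steps satisfy $ch\le h_i\le h$, and the time step satisfies $\delta\sum_i\sigma_i^2/h_i^2\le1/2$. The action set $U_h\subseteq U$ is closed and contains the vertices.

The chain of [1], [3] moves from $x$ to $x\pm h_ie_i$ with probability $\delta(\sigma_i^2/(2h_i^2)+f_i^\pm/h_i)$, and otherwise stays at $x$. Let $\Pi$ be its transition operator without drift, and let $\partial_i^\pm$ be the forward and backward difference quotients.

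While the timed automaton stays in one nonaccepting state without resets, all clocks advance together. Along such a ray of clock vectors, the value of the product MDP satisfies
$$V^h(t,x)=\Pi V^h(t+\delta,x)+\delta\max_{u\in U_h}\sum_i\bigl(f_i^+(x,u)\partial_i^+-f_i^-(x,u)\partial_i^-\bigr)V^h(t+\delta,x). \tag{9}$$

**Theorem 4.** Suppose that Assumptions 1 and 3 hold. Let $v$ be a Bellman function on $I\times D$, let $Q$ be a box with closure in $I\times D$, and let $K\subset Q$ be compact. Let $V^h$ satisfy (9) on the grid in $Q$. Fix $\beta\in(0,1)$ and put
$$E_h=h^\beta+\max_{\text{grid}\,\cap\,Q}|V^h-v| .$$
For small $h$, the following hold.

1. At every grid point of $K$ with $\gamma>CE_h$, the only maximizer in (9) is the optimal vertex $u^*$ of $v$.
2. Suppose that $K\subset I\times\mathcal N_m$ and that $v(t,\cdot)$ is nonconstant for every $(t,x)\in K$. Then the remaining grid points of $K$, each counted with volume $\delta h_1\cdots h_n$, have total volume at most $CE_h^\alpha$ for some $\alpha>0$. If the input is scalar and $\nabla v\ne0$ on $K$, every $\alpha\in(0,1/m)$ is allowed.

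*Proof.* Let $e=V^h-v$, and let $|\partial e|$ be the largest modulus of its one-sided difference quotients. By (F1), $v$ satisfies (9) up to $O(\delta h^\beta)$. Hence
$$|e(t,x)-\Pi e(t+\delta,x)|\le C\delta\bigl(|\partial e|(t+\delta,x)+h^\beta\bigr). \tag{10}$$

We first claim that if $r\ge Ch$, $Q_{4r}(z)\subset Q$, and the left side of (10) is at most $\delta F$ on $Q_{3r}(z)$, then
$$|\partial e|(z)\le C(E_h/r+rF). \tag{11}$$
Following [17], put the origin at the midpoint of a grid edge at $z$ in direction $i$. Let $\bar e$ be the odd part of $e$ in $x_i$. It obeys the same bounds as $e$, because $\Pi$ commutes with the reflection. On the region $0\le t<r^2$, $|x|_\infty<r$, $x_i>0$, use the barrier
$$\psi=\frac{E_h}{r^2}(t+|x|^2)+\lambda\Bigl(4rx_i-x_i^2+\frac{h_i^2}4\Bigr),\qquad \lambda=\sigma_i^{-2}\Bigl(F+\frac{E_h}{r^2}\Bigl(1+\sum_j\sigma_j^2\Bigr)\Bigr).$$
It satisfies $\psi(t,x)=\Pi\psi(t+\delta,x)+\delta F$. It is at least $E_h$ at the neighboring grid points outside the region with $x_i>0$.

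At a point with $x_i=h_i/2$ and at its mirror image, the two values of $\psi\pm\bar e$ have a nonnegative sum. The holding probability of $\Pi$ is at least $1/2$, so it exceeds the probability of the jump to the mirror image. Backward induction in time therefore gives $|\bar e|\le\psi$ in the region. Evaluating at $t=0$, $x=h_ie_i/2$ proves (11).

Next let $d(z)$ be the distance from $z$ to the complement of $Q$. Let $\Xi$ be the maximum of $d\,|\partial e|$ over grid points whose neighbors lie in $Q$, attained at $z$. Fix a small $\varepsilon>0$. If $\varepsilon d(z)<Ch$, then $\Xi\le C_\varepsilon E_h$ directly. Otherwise (10) and (11), with $r=\varepsilon d(z)$, give
$$\Xi\le C(E_h/\varepsilon+\varepsilon\,\Xi+h^\beta).$$
In both cases $\Xi\le CE_h$.

On $K$, the difference quotients in (9) are thus within $CE_h$ of the components of $\nabla v$. The sum maximized in (9) equals $f(x,u)\cdot\nabla v$ plus a function of $u$ with Lipschitz constant $CE_h$. Statement 1 now follows from (3).

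On the grid cell of any remaining point, $\gamma\le CE_h$ by (F1). Statement 2 follows from Theorem 1 on a compact neighborhood of $K$. ∎

**Remark 1.** Theorem 4 converts an error bound for values into one for policies. It does not assert that the discrete values converge to the dense-time value. That must be checked for the specification at hand, since sampling can change the limit for nested formulas [12].

## IV. Example

Consider the stochastic Dubins car of [1], with state $(x_1,x_2,\theta)\in\mathbb R^3$, drift $(\cos\theta,\sin\theta,u)$, noise $g=\sigma I_3$ with $\sigma>0$, and $U=[-1,1]$.

**Normality.** Here $\mathcal P_{\pm1}=\mathcal P_0\pm\partial_\theta$, where
$$\mathcal P_0=\partial_t+\tfrac12\sigma^2\Delta+\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}.$$
So $\partial_\theta$ and $\mathcal P_0$ lie in the ideal with multipliers of order zero. The commutators
$$[\partial_\theta,\mathcal P_0]=-\sin\theta\,\partial_{x_1}+\cos\theta\,\partial_{x_2},\qquad [[\partial_\theta,\mathcal P_0],\partial_\theta]=\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}$$
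lie in it with multipliers of order at most two and three. Every point is therefore normal of order three, and case (a) of Theorem 1 holds with every exponent below $1/3$.

**Sharpness.** No exponent above $1/3$ is possible in that statement. Let $\chi$ solve
$$\tfrac12\sigma^2\chi''+|\chi'|=1-\cos\theta,\qquad\chi(0)=\chi'(0)=0 .$$
Then $v=\frac12+x_1-t+\chi(\theta)$ is a Bellman function near the origin, with $|\nabla v|\ge1$. Its gap is $2|\chi'(\theta)|\sim2|\theta|^3/(3\sigma^2)$. Hence $\{\gamma\le\eta\}$ has measure comparable to $\eta^{1/3}$.

**A timed reach-avoid task.** Let $R_1,R_2$ be disjoint closed rectangles inside the room $O=(0,5)^2$, and let $\tau_1$ be the time of the first visit to $R_1$. The car succeeds if $\tau_1\le5$ and it visits $R_2$ during $[\tau_1+3,\tau_1+5]$ without having touched a wall. This is the task described in [1], with the second deadline measured from the first visit.

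**Corollary 1.** Every optimal control for this task equals the sign of the $\theta$-component of $Z_t$, and so takes a value in $\{-1,1\}$, almost everywhere on $\{0<Y_t<1\}$.

*Proof.* Almost every time with $0<Y_t<1$ lies in one of countably many blind windows with rational endpoints and $D=D'\times\mathbb R$. We take $D'=O\setminus R_1$ before $\tau_1$, $D'=O$ between $\tau_1$ and $\tau_1+3$, and $D'=O\setminus R_2$ afterwards. Each of these sets is connected and borders the walls.

In each window, success still requires reaching $R_2$ before a wall. The drift is bounded and the noise is nondegenerate, so the probability of this tends to zero near the walls, uniformly in the control. Given the history, the law of $X_t$ on paths that have not left $D$ has full support in $D$. Hence the local value function $v(t,\cdot)$ tends to zero at the walls.

If $v(t,\cdot)$ is constant, it is therefore zero, and $Y_t=0$. By statement 2 of Theorem 2, $Z_t\ne0$ almost everywhere on $\{0<Y_t<1\}$. Statement 1 completes the proof. ∎

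Thus, at every positive noise level, the optimal car spends no time driving straight while the outcome is open. This contrasts with the straight segments of shortest deterministic paths [5].

The computation in [1] uses eleven steering levels, with $\delta\sum_i\sigma^2/h_i^2\approx0.48$. For refinements that keep Assumption 3, Theorem 4 applies. On compact sets where $\nabla v\ne0$, the nine intermediate levels can be optimal only on grid points of total volume $O(E_h^\alpha)$, for any $\alpha<1/3$.

## V. Conclusions and future work

For smooth control-affine systems with nondegenerate noise, one algebraic condition on the generators governs ties for all finite-horizon tasks considered here. It gives a unique bang-bang optimal control wherever the value depends on the state, a local polynomial margin estimate, and local Hölder stability of nearly optimal controls. It is also necessary for analytic systems with a scalar input when real-valued rewards are allowed. Under Assumption 3, convergence of the discrete values implies convergence of the discrete policies.

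Several questions remain. We do not know whether the endpoint exponent $1/m$ holds for a scalar input, and the exponent obtained for general polytopes is not optimized. The estimates are local and do not reach the boundaries of the cells. Finally, the proofs use nondegenerate noise, so a car with noise only in its heading would require hypoelliptic versions of Lemmas 3 and 4.
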